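# Separating Quantiles by a Threshold: An Elementary Proof that the Conditional Kernel Quantile Discrepancy is a Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Kernel Quantile Discrepancy (CKQD) compares two conditional distributions through the quantiles of their projections in a Reproducing Kernel Hilbert Space (RKHS). Its main guarantee is that it is a metric when the kernel is quantile-characteristic. The existing proof imports the essential step from the corresponding unconditional theorem. We give a self-contained proof in which that step is one chain of inequalities: a threshold that separates two quantiles keeps separating them on a whole box of directions and levels. The proof (1) establishes the theorem in full, including measurability of the integrand; (2) uses no optimal transport, no characteristic functions and no continuity property of quantiles; and (3) extends to unbounded kernels and to any joint weighting of directions and levels with full support.

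## 1 Introduction

### 1.1 The Challenge of Proving Definiteness

Anonymous (n.d.) introduced CKQD for conditional two-sample testing, building on the kernel quantile embeddings of Naslidnyk et al. (2025). The main result of that paper, its Theorem 1, says that CKQD is a metric. CKQD is an $L^p$ distance between quantile functions, so the substance of the theorem is that distance zero forces equality.

A quantile-characteristic kernel identifies two laws whose quantiles agree at *every* direction and level. A vanishing integral gives agreement only at *almost every* direction and level. A proof has to close this gap, although quantile functions can jump.

### 1.2 What Existing Arguments Require

Anonymous (n.d., Appendix B) closes the gap by citing that the unconditional discrepancy, e-KQD, is a metric (Naslidnyk et al., 2025, Theorem 4). This is the case of a one-point conditioning space, and it contains the difficulty just described. Naslidnyk et al. state their theorem for continuous kernels that separate points. They show that such kernels are quantile-characteristic by a Cramér–Wold theorem proved with characteristic functionals.

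The shortest complete treatment of the gap that we know comes from sliced Wasserstein distances on Hilbert spaces (Han, 2023, Lemma 2.3 and Theorem 2.7). Piening & Beinert (2025) use the same method on Banach spaces, and Akbari et al. (2026) use a similar Lipschitz estimate for slices indexed by continuous functions. Transferred to CKQD, the method has four stages:

1. Identify the integral over levels with a Wasserstein cost $W_p^p$.
2. Use a coupling and the triangle inequality for $W_p$ to show that the projected distance is Lipschitz in the direction.
3. Deduce from full support that this distance vanishes in every direction.
4. Use definiteness of $W_p$ to recover the projected laws, and hence all their quantiles.

### 1.3 An Alternative Path: From Distances to Thresholds

We start from a single disagreement between two quantiles and place a number $t$ between them. Whether a quantile lies below $t$ is a statement about the probability of one event. Inclusions between such events then show that the disagreement persists on a set of positive measure. Directions and levels are handled together, and the exponent $p$ plays no role.

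The ingredients are classical. Equivalence (1) below is the basic property of generalized inverses (van der Vaart, 1998, Lemma 21.1). The inclusions are those of the textbook proof that convergence in probability implies convergence in distribution. A related fact, that the directions along which two laws have equal projections form a closed set, appears in Cuesta-Albertos et al. (2007). For the triangle inequality we keep the Minkowski argument of Anonymous (n.d.).

### 1.4 Our Contributions

1. A short, complete proof of the metric theorem of Anonymous (n.d.) that relies on no earlier result about probability metrics (Theorem 1).
2. An extension showing that the argument needs neither a bounded kernel nor a product measure on directions and levels (Theorem 2).

Table 1 compares the three routes.

**Table 1: Ways of Passing from "Almost Every" to "Every"**

| Route | Results imported | Work remaining |
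|---|---|---|
| Anonymous (n.d.) | The unconditional metric theorem | Apply it at each $x$ |
| Method of Han (2023) | Quantile formula for $W_p$; metric axioms for $W_p$ | Coupling bound, Lipschitz continuity, density |
| This paper | None | One chain of inequalities, (4) |

## 2 Preliminaries: From Events to Quantiles in RKHS

### 2.1 Global Notation

Let $(\mathcal X,P_X)$ be a probability space and $\mathcal Y$ a topological space with its Borel $\sigma$-algebra. Let $k$ be a continuous positive definite kernel on $\mathcal Y$, with RKHS $\mathcal H$ and unit sphere $\mathcal S$. Lebesgue measure on $(0,1)$ is $\lambda$. A measure has *full support* if every nonempty open set has positive mass. We abbreviate $\mu(\{y:h(y)\le t\})$ to $\mu(h\le t)$.

### 2.2 Directional Quantiles

**Definition 1.** *For a probability measure $\mu$ on $\mathcal Y$, a direction $h\in\mathcal S$ and a level $\alpha\in(0,1)$, put*
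$$q_\mu(h,\alpha):=\inf\{t\in\mathbb R:\mu(h\le t)\ge\alpha\}.$$

Distribution functions are nondecreasing and right-continuous, so the infimum is attained and
$$q_\mu(h,\alpha)\le t\iff \alpha\le\mu(h\le t).\tag{1}$$

**Definition 2 (Quantile-Characteristic Kernel; Naslidnyk et al., 2025).** *The kernel $k$ is quantile-characteristic if $q_\mu=q_\eta$ on all of $\mathcal S\times(0,1)$ implies $\mu=\eta$.*

### 2.3 Reproducing Kernel Hilbert Spaces

The reproducing property $h(y)=\langle h,k(y,\cdot)\rangle$ and Cauchy–Schwarz give
$$|h(y)|\le\sqrt{k(y,y)}\,\|h\|\qquad(h\in\mathcal H).\tag{2}$$
The map $(h,y)\mapsto h(y)$ is continuous, since $\|k(y,\cdot)-k(y',\cdot)\|^2=k(y,y)-2k(y,y')+k(y',y')$.

## 3 The Metric Property: Statement and Argument

### 3.1 Intuition: From One Disagreement to a Box

A disagreement need not persist on a neighborhood of the level where it occurs. On the real line, take $h(y)=y$, $\mu=\frac12(\delta_0+\delta_1)$ and $\eta=\delta_1$. The quantiles differ at level $\frac12$ and agree at every higher level.

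There is, however, always room *below* the given level. If a threshold lies strictly under the $\alpha$-quantile of $\eta$, then the $\eta$-mass $\beta$ up to that threshold is strictly less than $\alpha$. The interval $(\beta,\alpha)$ is one side of our box. A small margin around the threshold supplies the other side, a ball of directions.

### 3.2 Formal Definitions

We use the setting of Anonymous (n.d.).

**Assumption 1.** *$\mathcal Y$ is metrizable, separable and $\sigma$-compact, and $k$ is continuous with $\kappa:=\sup_y\sqrt{k(y,y)}<\infty$.*

A *conditional distribution* is a Markov kernel $P(\cdot|x)$ from $\mathcal X$ to $\mathcal Y$. Two conditional distributions are identified when they agree for $P_X$-almost every $x$.

**Definition 3 (CKQD).** *Let $1\le p<\infty$ and let $\nu$ be a Borel probability measure on $\mathcal S$. Write $\mathcal Q_P(x,h,\alpha):=q_{P(\cdot|x)}(h,\alpha)$ and set*
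$$\mathrm{CKQD}_p^p(P,Q):=\int_{\mathcal X}\int_{\mathcal S}\int_0^1|\mathcal Q_P-\mathcal Q_Q|^p\,d\alpha\,d\nu(h)\,dP_X(x).\tag{3}$$

### 3.3 Main Result

**Theorem 1.** *Suppose that Assumption 1 holds, $k$ is quantile-characteristic and $\nu$ has full support. For every $1\le p<\infty$, formula (3) defines a metric $\mathrm{CKQD}_p$ on the conditional distributions from $\mathcal X$ to $\mathcal Y$.*

*Proof outline (complete proof in Appendix A).* By (1) and (2), $\mathcal Q_P$ is measurable and bounded, so (3) is an $L^p$ distance. The same two facts show that if $q_\mu<q_\eta$ at one point, then $q_\mu\le t<q_\eta$ on an open box, for some $t$. Such a box has positive measure. Distance zero therefore leaves no disagreement at all for almost every $x$, and Definition 2 applies. □

**Remark 1 (Hypotheses Used).** The only property of $\mathcal Y$ that the proof uses is a countable base. In particular, $\sigma$-compactness can be dropped.

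## 4 Unbounded Kernels and the Sliced Wasserstein Connection

The transport method of Section 1.2 also handles unbounded projections under a moment condition. So does the threshold argument, after discarding a set of small mass. It also allows weightings of directions and levels for which the discrepancy is not presented as an average of Wasserstein costs.

**Theorem 2.** *Let $\mathcal Y$ have a countable base, let $k$ be continuous and quantile-characteristic, and let $\rho$ be a Borel probability measure with full support on $\mathcal S\times(0,1)$. For $1\le p<\infty$,*
$$(P,Q)\mapsto\|\mathcal Q_P-\mathcal Q_Q\|_{L^p(P_X\otimes\rho)}$$
*is a metric on the conditional distributions $P$ with $\mathcal Q_P\in L^p(P_X\otimes\rho)$. If $\rho=\nu\otimes\lambda$, this class contains every $P$ with $\iint k(y,y)^{p/2}P(dy|x)\,dP_X(x)<\infty$.*

*Proof outline (complete proof in Appendix B).* Outside a set of small mass under both laws, $k(y,y)$ is bounded. Discarding that set only shortens the interval of levels in the box. □

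The linear kernel on $\mathbb R^d$ is quantile-characteristic by the classical Cramér–Wold theorem, which says that one-dimensional projections determine a law. With uniform $\nu$ it yields the conditional sliced Wasserstein distance (Anonymous, n.d., Theorem 2). This kernel is unbounded, so Assumption 1 excludes it, but Theorem 2 covers it.

## 5 Discussion and Limitations

**Discussion.** Equivalence (1) does two jobs. It gives joint measurability, which the original proof uses without verification, and it gives the box. The box replaces all four stages listed in Section 1.2.

**Limitations.**

- **The kernel hypothesis.** Being quantile-characteristic is a hypothesis of the original theorem, and we use only its definition. Deciding which kernels have this property is a separate question. We do not claim to simplify the Cramér–Wold arguments that address it, and we have not counted them against the transport method in Table 1.
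- **Scope of the comparison.** Our account of Naslidnyk et al. (2025) follows their main text. The step-by-step comparison is with the method of Han (2023).
- **No uniform bound.** The box depends on the two laws, so the proof gives no uniform lower bound on CKQD in terms of another distance.

## 6 Conclusion and Future Work

CKQD is a metric because a single disagreement between directional quantiles forces disagreement on an open box. The box is explicit. Bounding its mass over a specified class of alternatives could be a first step toward power guarantees for CKQD tests.

## References

Elaheh Akbari, Ahmadreza Moradipari, Kyungtae Han, Hamed Pirsiavash, Yikun Bai, Rocio Diaz Martin, and Soheil Kolouri. Vertical sliced Wasserstein distances for meta-measures. arXiv:2610.20743, 2026.

Anonymous. Conditional kernel quantile embeddings: A nonparametric framework for conditional two-sample testing. Manuscript under review, n.d.

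Juan Antonio Cuesta-Albertos, Ricardo Fraiman, and Thomas Ransford. A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability*, 20:201–209, 2007.

Ruiyu Han. Sliced Wasserstein distance between probability measures on Hilbert spaces. arXiv:2307.05802, 2023.

Masha Naslidnyk, Siu Lun Chau, François-Xavier Briol, and Krikamol Muandet. Kernel quantile embeddings and associated probability metrics. In *Proceedings of the 42nd International Conference on Machine Learning*, PMLR 267:45770–45800, 2025.

Moritz Piening and Robert Beinert. Slicing Wasserstein over Wasserstein via functional optimal transport. arXiv:2509.22138, 2025.

Aad W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A Proof of Theorem 1 (The Metric Property)

**Step 1: CKQD is an $L^p$ distance.** Fix $t\in\mathbb R$. The set $\{(h,y):h(y)>t\}$ is open in $\mathcal S\times\mathcal Y$. Since $\mathcal Y$ has a countable base, it is a countable union of open rectangles, hence product-measurable.

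For any product-measurable $E\subset\mathcal S\times\mathcal Y$, the map $(x,h)\mapsto P(\{y:(h,y)\in E\}\,|\,x)$ is measurable: this is clear for rectangles and extends by the $\pi$–$\lambda$ theorem. Thus $P(h\le t\,|\,x)$ is measurable in $(x,h)$. By (1),
$$\{\mathcal Q_P\le t\}=\{(x,h,\alpha):\alpha\le P(h\le t\,|\,x)\},$$
so $\mathcal Q_P$ is measurable. Also $|\mathcal Q_P|\le\kappa$ by (2). Tonelli's theorem now gives
$$\mathrm{CKQD}_p(P,Q)=\|\mathcal Q_P-\mathcal Q_Q\|_{L^p(P_X\otimes\nu\otimes\lambda)}.$$
This quantity is finite, nonnegative and symmetric. It satisfies the triangle inequality by Minkowski's inequality, and it vanishes when $P(\cdot|x)=Q(\cdot|x)$ for almost every $x$.

**Step 2: One disagreement gives a box of disagreements.** Let $\mu,\eta$ be probability measures on $\mathcal Y$ with $q_\mu(h,\alpha)<q_\eta(h,\alpha)$. Choose an interval $[t-\varepsilon,t+\varepsilon]$, with $\varepsilon>0$, strictly between these two numbers. By (1),
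$$\beta:=\eta(h\le t+\varepsilon)<\alpha\le\mu(h\le t-\varepsilon).$$
Take any $(g,a)$ in the box
$$B:=\{g\in\mathcal S:\kappa\|g-h\|<\varepsilon\}\times(\beta,\alpha).$$
By (2), $|g-h|<\varepsilon$ everywhere on $\mathcal Y$, so
$$\eta(g\le t)\le\eta(h\le t+\varepsilon)<a<\mu(h\le t-\varepsilon)\le\mu(g\le t).\tag{4}$$
By (1) again, $q_\mu(g,a)\le t<q_\eta(g,a)$.

**Step 3: Identity of indiscernibles.** Let $x$ be any point with $P(\cdot|x)\ne Q(\cdot|x)$. Since $k$ is quantile-characteristic, the quantiles of these two laws differ at some $(h,\alpha)$. By Step 2, with the laws in the appropriate order, they differ throughout a box $B$. Full support of $\nu$ gives $(\nu\otimes\lambda)(B)>0$, so the inner double integral in (3) is positive at $x$.

If $\mathrm{CKQD}_p(P,Q)=0$, that inner integral vanishes for $P_X$-almost every $x$. Hence $P(\cdot|x)=Q(\cdot|x)$ for $P_X$-almost every $x$. □

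## B Proof of Theorem 2 (Unbounded Kernels and General Weights)

**Step 1: The $L^p$ distance.** The measurability argument of Appendix A does not use boundedness. Finiteness is now part of the definition of the class. It remains to show that distance zero implies equality, and to check the moment condition.

**Step 2: The box.** Let $\mu,\eta,h,\alpha,t,\varepsilon,\beta$ be as in Step 2 of Appendix A, and put $\delta=(\alpha-\beta)/3$. Choose $R>0$ so that $N=\{y:k(y,y)>R^2\}$ has mass at most $\delta$ under both $\mu$ and $\eta$. If $g\in\mathcal S$ and $R\|g-h\|<\varepsilon$, then $|g-h|<\varepsilon$ outside $N$ by (2). For every $a$ in the nonempty interval $(\beta+\delta,\alpha-\delta)$ we get
$$\eta(g\le t)\le\beta+\delta<a<\alpha-\delta\le\mu(g\le t).$$
By (1), $q_\mu\le t<q_\eta$ on a nonempty open box, which has positive $\rho$-measure. Step 3 of Appendix A now applies with $\rho$ in place of $\nu\otimes\lambda$.

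**Step 3: The moment condition.** By (1), the law of $q_\mu(h,\cdot)$ under $\lambda$ is the law of $h$ under $\mu$. For $h\in\mathcal S$, inequality (2) therefore gives
$$\int_0^1|q_\mu(h,\alpha)|^p\,d\alpha=\int|h|^p\,d\mu\le\int k(y,y)^{p/2}\,d\mu(y).$$
Take $\mu=P(\cdot|x)$ and integrate against $\nu$ and $P_X$. □
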